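# Transfer Monitoring in Smart Manufacturing: Instance Optimality and Sample Complexity of Bootstrap Control Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In image-based quality monitoring, a pre-trained network scores each product, a control chart accumulates the scores, and the control limit is set by resampling $n$ in-control images. We determine how large $n$ must be. Our main result is that resampling is nearly the best possible method for every score distribution and every monotone chart. If the two-point lower bound for estimating the average run length (ARL) is $N$ images, then the bootstrap succeeds with $O(N\log N)$, simultaneously over all such charts and without regularity conditions. No method can remove the logarithm in general. For monotone charts with a restarting property, the bootstrap estimates $\mathrm{ARL}^{-1/2}$ uniformly at the rate $\sqrt{\log n/n}$, and this rate is minimax optimal. For the exponentially weighted moving average chart with weight $\lambda$ and light-tailed scores, we locate the threshold at which calibration to a target ARL of $A$ becomes possible. It is $A^{\lambda(2-\lambda)+o(1)}$ for Gaussian scores and at most polylogarithmic in $A$ for capped scores. When single images cause a fixed share of the false alarms, every method needs order $A$ images.

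## 1. Introduction

### 1.1 Background and Motivation

A control chart is useful only if its false alarm rate is known. The usual specification is an in-control (IC) average run length $A$, and the limit that achieves it depends on the IC distribution of the monitored quantity. When that quantity is the output of a neural network, there is no credible parametric model for its distribution. The limit has to be learned from IC images of the production line in question.

The MODERN framework of Kang et al. (2026) makes this step central. Its *transfer monitoring* procedure moves a trained network to a new line and recomputes only the control limit, by an augmented bootstrap (AB) algorithm. The authors report that a few hundred images are enough for targets up to $A=1{,}000$. If so, resampling predicts the frequency of an event that the calibration sample would usually not contain even once.

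Their Theorem 4 supports this claim with an $O_p(n^{-1/2})$ error bound for a fixed limit. Such a bound does not compare $n$ with $A$. Its regularity condition also cannot hold as stated (see Remark 1). Three questions therefore remain. How many images does the bootstrap need? Could another method manage with far fewer? When can $n$ be much smaller than $A$?

### 1.2 Literature Review on Control Limit Estimation

Jensen et al. (2006) survey the effect of estimating the IC state on control charts. For Shewhart charts the problem reduces to order statistics (Willemain and Runger 1996). For charts with memory, bootstrap limits have been developed by Chatterjee and Qiu (2009), Gandy and Kvaløy (2013), and Wu and Apley (2025). The closest theory is that of Gandy and Kvaløy, which uses Hadamard differentiability and keeps the target fixed as $n\to\infty$. Conformal methods (Bhattacharyya and Ramdas 2026) control false alarms by building a special detector, whereas we calibrate a given one.

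A bootstrap run of length $t$ is a $t$-out-of-$n$ resample. General guarantees for such resamples require either $t^2/n\to0$ or a condition that ties have little effect (Bickel et al. 1997, Politis et al. 1999). The first route would demand $n\gg A^2$. In rare-event simulation, Huang et al. (2024) analyze how truncating the input tail affects sums, and they derive heuristic data requirements. Chatterjee and Diaconis (2018) show that importance sampling needs a sample size exponential in a Kullback–Leibler divergence. Our threshold in Theorem 4 has the same form.

Our benchmark is the two-point bound of Le Cam (1973), expressed through the Hellinger modulus of Donoho and Liu (1991). Dang et al. (2023) use such a benchmark with bounded density ratios for mean estimation. Attaining it is not automatic: Compton and Valiant (2025) give location problems in which every estimator falls short by a polynomial factor in the sample size.

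Our main tool is the estimator of Grenander (1956). Its squared error at the uniform distribution is classically of order $\log n/n$ (Groeneboom and Pyke 1983). We use it as a proof device and impose no shape constraint on the scores.

### 1.3 Results Overview and Contributions

*Practical Contribution.* We give an explicit finite-sample guarantee for the AB algorithm, valid for every score distribution (Theorem 3). It holds for all monotone restarting charts at once. The centering constant, the smoothing weight, the limit and any increasing recalibration of the scores may therefore all be chosen from the calibration images.

*Theoretical Contribution.* We show that the empirical distribution lies, in stochastic order, between two distributions that are close to the truth in Hellinger distance (Theorem 1). It follows that the bootstrap attains the two-point bound within a logarithmic factor on every instance. We also prove that this factor is the best any method can guarantee (Theorem 2). For the chart of Kang et al., we then compute the sample size threshold (Theorem 4).

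*Managerial Contribution.* The data requirement depends on how false alarms arise. If they come from runs of mildly unusual images, resampling can assemble those runs from a small sample. If they come from single unusual images, no calibration algorithm can substitute for collecting enough data to see such images.

### 1.4 Organization of the Paper

Section 2 sets up the model, and Section 3 presents the sandwich and the benchmark. Section 4 states the optimality results, which Section 5 evaluates in four settings. Section 6 concludes. The proofs are in the appendix.

## 2. Model Descriptions

### 2.1 Scores and the Augmented Bootstrap

The network is trained on separate data and held fixed. The score of an IC image has an arbitrary law $F$ on $\mathbb R$. We observe $n$ i.i.d. IC images and apply $J\ge1$ transformations to each, obtaining scores $X_{ij}$. Kang et al. use $J=6$, and $J=1$ gives the ordinary bootstrap.

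We assume that every $X_{ij}$ has law $F$, which is the premise of augmentation. The $J$ scores of one image may depend on each other in any way. Lower bounds are stated for $J=1$. They also cover $J>1$ when the $J$ scores coincide.

Let $F_n$ be the empirical distribution of the $nJ$ scores. The AB algorithm runs the chart on independent draws from $F_n$ and adjusts the limit until the ARL is close to $A$. We ignore Monte Carlo error, which can be reduced without further images.

### 2.2 Monotone and Restarting Charts

A chart is a Borel stopping time $T=T(x_1,x_2,\dots)\in\{1,2,\dots,\infty\}$. Its ARL under independent scores with law $G$ is $L_T(G)=\mathbb E_GT$. Thus $L_T(F)$ is the true ARL and $L_T(F_n)$ is the bootstrap ARL.

We call $T$ *monotone* if increasing the scores never delays the signal. We call it *restarting* if earlier observations never delay the signal relative to a fresh start:
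$$T(x_1,x_2,\dots)\le s+T(x_{s+1},x_{s+2},\dots)\qquad\text{for all }s\ge1.$$
Let $\mathcal M$ be the class of charts with both properties. It contains the upper one-sided Shewhart and CUSUM charts. It also contains MODERN-Chart, the exponentially weighted moving average (EWMA) chart
$$E_0=0,\qquad E_t=\max\{0,\lambda(X_t-\mu)+(1-\lambda)E_{t-1}\},\qquad T_{\mu,h}=\inf\{t:E_t>h\},\tag{1}$$
where $\lambda\in(0,1)$ and $h\ge0$.

Write $G\preceq G'$ if $G(x,\infty)\le G'(x,\infty)$ for all $x$. For monotone $T$, quantile coupling gives
$$G\preceq G'\quad\Longrightarrow\quad L_T(G)\ge L_T(G').\tag{2}$$

## 3. The Proposed Sandwich Framework

### 3.1 Sandwiching the Empirical Distribution

Let $H(F,G)^2=\int(\sqrt{dF}-\sqrt{dG})^2$, and write $G\le KF$ if $G$ has density at most $K$ with respect to $F$.

When $F$ has no atoms, $F_n$ and $F$ are mutually singular, and a general chart can exploit this. Consider the chart that signals at the first repeated score, or at time $A$ if there has been none. Its true ARL is $A$, but its bootstrap ARL is $O(\sqrt{nJ})$. Our first theorem shows why monotone charts behave much better.

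**Theorem 1.** *Let $\delta\in(0,1)$, and set*
$$K=\frac{4J}{\delta},\qquad r_n=\sqrt{\frac{11\log(Kn)}{n}}.\tag{3}$$
*For every $F$ and $n$, with probability at least $1-\delta$ there are probability distributions $G^-$ and $G^+$ such that*
$$G^-\preceq F_n\preceq G^+,\qquad G^-\preceq F\preceq G^+,\qquad G^\pm\le KF,\qquad H(F,G^\pm)\le r_n.$$

The bound $G^\pm\le KF$ is what lets us reach beyond $A\approx n$. A Hellinger ball alone contains laws that put mass $1/n$ on an enormous score. Under such laws, chart (1) has ARL at most $n$.

**Corollary 1.** *On the event in Theorem 1, for all $t,k\ge1$ and every Boolean combination $\mathcal E$ of $k$ coordinatewise increasing Borel subsets of $\mathbb R^t$,*
$$|F_n^{\otimes t}(\mathcal E)-F^{\otimes t}(\mathcal E)|\le2k\sqrt t\,r_n.$$

Taking $k=2$ covers the run length distributions of two-sided charts. Taking $k=1$ shows that the $t$-out-of-$n$ bootstrap consistently estimates the distribution functions of all monotone statistics whenever $t=o(n/\log n)$.

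### 3.2 An Instance-Specific Benchmark

For a chart with $L_T(F)<\infty$ and a tolerance $\varepsilon>0$, define
$$N_T(F;\varepsilon,K)=1\vee\sup\Big\{H(F,G)^{-2}:\ G\le KF,\ \ |\log L_T(G)-\log L_T(F)|>\varepsilon\Big\}.\tag{4}$$
The value $K=\infty$ means that $G$ is unrestricted. Up to a constant, (4) is the number of images needed to tell $F$ from the closest law with a materially different ARL. It is a demanding benchmark, because it describes a competitor who is told the two candidate laws in advance.

## 4. Finite-Sample and Asymptotic Properties

Throughout this section, $K$ and $r_n$ are given by (3).

### 4.1 Theoretical Results in Instance Optimality

**Theorem 2.** *Write $N_T=N_T(F;\varepsilon,K)$.*

*(i) For every $F$, the following holds with probability at least $1-\delta$, simultaneously for all $\varepsilon>0$ and all monotone charts with $L_T(F)<\infty$:*
$$n>11\,N_T\log(Kn)\quad\Longrightarrow\quad e^{-\varepsilon}\le\frac{L_T(F_n)}{L_T(F)}\le e^{\varepsilon}.$$

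*(ii) If $n<N_T/16$, there is a law $G\le KF$ such that every estimator of the ARL of $T$ errs by a factor greater than $e^{\varepsilon/2}$ with probability at least $3/8$, under $F$ or under $G$.*

*(iii) There is an absolute constant $C$ with the following property. For all $n\ge C$, $\varepsilon>0$ and $B>1$, there are a chart $T\in\mathcal M$ and a finite family $\mathcal P$ of laws on $[0,1]$ such that*
$$N_T(F;\varepsilon,\infty)\le\frac{Cn}{\log n}\qquad\text{for every }F\in\mathcal P,$$
*and yet every estimator of the ARL errs by a factor greater than $B$ with probability at least $1/3$ under some $F\in\mathcal P$.*

**Theoretical implications.** Parts (i) and (ii) place the sample complexity of each instance between constant multiples of $N_T$ and $N_T\log(KN_T)$. Part (iii) shows that no method, even one designed for the chart, can guarantee a smaller order than $N_T\log N_T$ on all instances. The proofs of (i) and (ii) use only (2). They therefore apply to any functional that is monotone in stochastic order, such as a ruin probability or a queueing delay.

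### 4.2 Theoretical Results in Distribution-Free Calibration

The benchmark $N_T$ depends on the unknown $F$. The next bound does not. We use the convention $\infty^{-1/2}=0$.

**Theorem 3.** *(i) For every $F$ and $n$, with probability at least $1-\delta$,*
$$\sup_{T\in\mathcal M}\big|L_T(F_n)^{-1/2}-L_T(F)^{-1/2}\big|\le r_n.$$

*(ii) There is an absolute constant $c>0$ such that, for all large $n$ and any estimators $(\widehat L_T)_{T\in\mathcal M}$, some law $F$ on $[0,1]$ satisfies*
$$\mathbb P_F\Big(\sup_{T\in\mathcal M}\big|\widehat L_T^{-1/2}-L_T(F)^{-1/2}\big|\ge c\sqrt{\frac{\log n}{n}}\Big)\ge\frac13.$$

**Practical implications - part 1.** Suppose that a chart in $\mathcal M$ is tuned on the calibration data in any manner and has bootstrap ARL $A$. If $r_n\sqrt A<1$, then with probability at least $1-\delta$ its true ARL lies between
$$A(1+r_n\sqrt A)^{-2}\qquad\text{and}\qquad A(1-r_n\sqrt A)^{-2}.$$
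Order $A\log A$ images are therefore always enough. The charts used to prove (ii) have ARLs of at most a constant times $n/\log n$, so this order is necessary for simultaneous accuracy.

**Remark 1.** The condition in Theorem 4 of Kang et al. (2026) bounds the integral of $\prod_{j\le t}dH_j$ over $\{T=t\}$ by $O(t^{-3-\xi})\prod_j\|H_j\|_\infty$. It is required for all linear combinations $H_j$ of distribution functions in a sup-norm neighborhood of zero. Small multiples of point masses along a path that signals at time $t$ violate it. Their conclusion is nevertheless true. We show in the appendix that $L_T(F_n)-L_T(F)=O_p(n^{-1/2})$ for every fixed restarting chart with finite ARL.

### 4.3 Theoretical Results in Transfer Monitoring

We now determine when MODERN-Chart can be calibrated with $n\ll A$. Fix $\lambda$ and put $\beta=1-\lambda$. Suppose that $F$ is nondegenerate and that $\Lambda(s)=\log\mathbb E_Fe^{s(X-\mu)}$ is finite for all real $s$. Define
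$$I(s)=s\Lambda'(s)-\Lambda(s),\qquad\Psi(\theta)=\sum_{j\ge0}I(\theta\beta^j),\qquad V(\theta)=\sum_{j\ge0}(\theta\beta^j)^2\Lambda''(\theta\beta^j).$$
These three functions do not depend on $\mu$. We assume that, for some constant $\kappa$,
$$V(\theta)\le\kappa\,(1+I(\theta))\qquad\text{for all }\theta>0.\tag{5}$$
Section 5 verifies (5) for three families of scores.

The function $\Psi$ increases continuously from $0$ to $\infty$. We may therefore define
$$I_A=I(\theta_A),\qquad\text{where }\Psi(\theta_A)=\log A.$$
To interpret $I_A$, note that $I(s)$ is the Kullback–Leibler divergence of the exponential tilt of $F$ with parameter $s$. A false alarm has total divergence about $\log A$, shared among the recent images. The newest image carries the largest share, $I_A$.

Let $\mathcal C$ be a compact interval strictly between the essential infimum and the essential supremum of $F$. We allow any $\mu\in\mathcal C$, so $\mu$ may be estimated from the data.

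**Theorem 4.** *Assume (5), and fix $J$ and $\varepsilon,\delta,\eta\in(0,1)$. There are constants $c,C>0$ such that the following statements hold for all large $A$.*

*(i) Suppose $\log n\ge(1+\eta)I_A+C\log\log A$. With probability at least $1-\delta$, the true and bootstrap ARLs of $T_{\mu,h}$ agree within a factor $e^\varepsilon$, for all $\mu\in\mathcal C$ and $h\ge0$ for which either ARL is at most $2A$.*

*(ii) Suppose $\log n\le(1-\eta)I_A-C\log\log A$. There is a law $G\le2F$, obtained by removing an extreme upper tail of $F$, with the following property. Every rule that chooses $\mu\in\mathcal C$ and $h$ from $n$ scores produces a true ARL outside $[Ae^{-cI_A},Ae^{cI_A}]$ with probability at least $1/3$, under $F$ or under $G$.*

**Practical implications - part 2.** The threshold is about $e^{I_A}$ images. The calibration sample must contain images as unusual as the last image of a typical false alarm. It need not contain a false alarm. Above the threshold the AB algorithm achieves its target, and below it no algorithm does so reliably.

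## 5. Worked Examples

**Gaussian scores.** If $F$ is normal with variance $\sigma^2$, then $I(s)=\sigma^2s^2/2$ and $V=2\Psi=2I/(1-\beta^2)$. Hence (5) holds and $I_A=\lambda(2-\lambda)\log A$. At the value $\lambda=0.1$ used by Kang et al., the threshold is $A^{0.19+o(1)}$.

**Bounded scores with a polynomial endpoint.** Let $X\in[0,1]$ and $D=1-X$. Suppose $\mathbb P(D\le t)\sim c\,t^\alpha$ as $t\downarrow0$, with $\alpha>0$, as for a beta distribution. Then $\mathbb E[D^ke^{-sD}]\sim c\,\alpha\,\Gamma(\alpha+k)s^{-\alpha-k}$ for $k=0,1,2$. It follows that $s^2\Lambda''(s)\to\alpha$ and $I(s)=\alpha\log s+O(1)$. Thus $V(\theta)=O(\log\theta)$, condition (5) holds, and
$$\Psi(\theta)=\frac{\alpha\log^2\theta}{2\log(1/\beta)}+O(\log\theta).$$

**Capped scores.** Suppose that $X$ is bounded and has an atom of mass $p$ at its maximum, as happens when scores are capped. Let $D$ be the distance from $X$ to that maximum. Then $I(s)\le\log(1/p)$ and $s^2\Lambda''(s)\le p^{-1}\mathbb E[(sD)^2e^{-sD}]$. Summing over $s=\theta\beta^j$ shows that $V$ is bounded. So (5) holds and $I_A=O(1)$.

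**False alarms caused by single images.** Let $F$ be arbitrary, and let chart (1) have ARL $A\ge3$. Put $S=\{x:\lambda(x-\mu)>h\}$ and $p=F(S)$. A score in $S$ triggers a signal by itself, and by Wald's identity $pA$ is the share of false alarms raised by such scores.

Suppose $pA\ge3/(K-1)$, and let $G=(1-3/A)F+(3/A)F(\cdot\mid S)$. Then $G\le KF$, $H(F,G)^2\le6/A$ and $L_T(G)\le A/3$. Hence $N_T\ge A/6$ for every $\varepsilon\le1$.

Table 1 collects the resulting sample sizes.

**Table 1.** Number of IC images needed for MODERN-Chart at ARL $A$.

| IC scores | Sample size |
|---|---|
| Single images cause a fixed share of false alarms | between order $A$ and order $A\log A$ |
| Gaussian | $A^{\lambda(2-\lambda)+o(1)}$ |
| Bounded, endpoint exponent $\alpha$ | $\exp\{(1+o(1))\sqrt{2\alpha\log(1/\beta)\log A}\}$ |
| Capped | at most $(\log A)^{C}$ |

*Note:* The first row follows from Theorems 2 and 3. The other rows follow from Theorem 4, with $F$ fixed and $A\to\infty$.

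## 6. Concluding Remarks and Possible Generalizations

We have shown that bootstrap calibration of a monotone chart is within a logarithmic factor of the two-point bound on every instance, and that no method has a better guarantee of this kind. Calibration with far fewer images than the target ARL is possible, and Theorem 4 identifies how many are needed. It is impossible when single images drive the false alarms. That case deserves attention when a network is usually confident and occasionally very wrong.

Some questions remain open. The logarithm is necessary for the class $\mathcal M$, but we have not determined whether it is needed for the EWMA chart alone. The constants in Theorem 4 are not explicit, so that theorem gives growth rates rather than a numerical planning rule. Serially dependent images, vector-valued scores, and networks trained on the calibration images also lie outside our model.

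## Appendix. Proofs of Theorems 1, 2, 3 and 4

We use the following standard facts. Total variation distance satisfies $H^2/2\le\mathrm{TV}\le H$, and $H(F^{\otimes t},G^{\otimes t})\le\sqrt t\,H(F,G)$. The quantity $H^2$ is jointly convex and does not increase under a measurable map. If no decision is correct under both $F$ and $G$, then every rule based on $n$ observations fails under one of them with probability at least $\{1-\mathrm{TV}(F^{\otimes n},G^{\otimes n})\}/2$.

### Proof of Theorem 1

**Lemma 1.** *Let $U_n$ be the empirical distribution function of $n$ independent uniform variables on $[0,1]$. Let $\widehat U_n$ be its least concave majorant on $[0,1]$, with density $g$. For $K\ge4$, with probability at least $1-2/K$,*
$$g\le K\qquad\text{and}\qquad\int_0^1(\sqrt g-1)^2\le\frac{11\log(Kn)}{n}.$$

*Proof. Step 1: the density bound.* Let $u$ lie inside a maximal interval $[a,b]$ on which $\widehat U_n$ is linear. The majorant equals $U_n$ at $a$ and at $b$, so concavity gives
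$$\inf_{v\le u}\frac{1-U_n(v)}{1-v}\le\frac{1-U_n(a)}{1-a}\le g(u)\le\frac{U_n(b)}b\le M(u):=\sup_{v\ge u}\frac{U_n(v)}v.$$
The process $U_n(v)/v$ is a reverse martingale, and $(1-U_n(v))/(1-v)$ is a martingale. Both have mean one. The maximal inequality gives $\mathbb P(\sup g>K)\le1/K$, a bound that goes back to Daniels (1945).

*Step 2: the mean.* Doob's $L^2$ inequality gives
$$\mathbb E(M(u)-1)^2\le\frac4{nu},\qquad\mathbb E(1-g(u))_+^2\le\frac4{n(1-u)}.$$
Since $(\sqrt g-1)_+^2\le(g-1)_+^2/4$, we obtain $\mathbb E\int_{1/n}^1(\sqrt g-1)_+^2\le(\log n)/n$.

Next, $\widehat U_n(u)=U_n(a)+g(u)(u-a)\le U_n(u)+uM(u)$. Therefore
$$\mathbb E\int_0^{1/n}(\sqrt g-1)_+^2\le\mathbb E\,\widehat U_n(1/n)\le\frac4n.$$
Finally, $(1-\sqrt g)_+^2\le\min\{1,(1-g)_+^2\}$, whose expected integral is at most $(4\log n+1)/n$. With $W=\|\sqrt g-1\|_2$, these bounds add up to
$$\mathbb EW^2\le\frac{5\log n+5}{n}.$$

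*Step 3: concentration.* Let $D=(D_1,\dots,D_{n+1})$ be the spacings of the sample. Let $\mathcal Q$ be the set of probability vectors $q\in\mathbb R^{n+1}$ with $q_1+\dots+q_i\ge i/n$ for all $i\le n$. We claim that
$$W=\min_{q\in\mathcal Q}\|\sqrt q-\sqrt D\|_2.\tag{6}$$
This is an instance of the variational property of concave majorants (Robertson et al. 1988), and we verify it directly.

Each $q\in\mathcal Q$ defines a histogram density $f$ with mass $q_i$ on the $i$th spacing, and $\|\sqrt q-\sqrt D\|_2^2=2-2\int\sqrt f$. The density $g$ is one of these histograms. All of them vanish beyond the largest observation $u^*$. On $(0,u^*)$ we have $g>0$ and
$$\sqrt f\le\sqrt g+\frac{f-g}{2\sqrt g}.$$
The step function $1/\sqrt g$ is nondecreasing. It jumps only at sample points $u$ where $\widehat U_n(u)=U_n(u)$, and at those points $\int_0^u(f-g)\ge0$. Since $\int_0^{u^*}(f-g)=0$, summation by parts gives $\int_0^{u^*}(f-g)/\sqrt g\le0$. Hence $\int\sqrt f\le\int\sqrt g$, which proves (6).

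The vector $\sqrt D$ has the law of $(|z_1|,\dots,|z_{n+1}|)$ for $z$ uniform on the unit sphere $S^{2n+1}\subset\mathbb C^{n+1}$. By (6), $W$ is a 1-Lipschitz function of $z$. A 1-Lipschitz function on $S^d$ exceeds its mean by $t$ with probability at most $e^{-(d-1)t^2/2}$ (Ledoux 2001). So, with probability at least $1-1/K$,
$$nW^2\le\big(\sqrt{5\log n+5}+\sqrt{\log K}\big)^2\le6\log(Kn)+6\le11\log(Kn).\qquad\square$$

We now prove the theorem. By the randomized probability integral transform, we may write $X_{ij}=F^{-1}(U_{ij})$, where $U_{1j},\dots,U_{nj}$ are independent and uniform for each $j$.

Apply Lemma 1 to column $j$. The concave majorant lies above both the empirical distribution function and the identity. Its law is therefore stochastically below both the empirical law and the uniform law. Let $G_j^-$ be its image under $F^{-1}$. Then $G_j^-$ is stochastically below both $F$ and the empirical law of column $j$. On the event in Lemma 1, it also satisfies $G_j^-\le KF$ and $H(F,G_j^-)\le r_n$.

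By convexity, $G^-=J^{-1}\sum_jG_j^-$ has the required properties. The same construction with $1-U_{ij}$ gives $G^+$. The total failure probability is at most $2J\cdot2/K=\delta$. $\square$

### Proof of Corollary 1

Couple vectors $X^-,X,X^*,X^+\in\mathbb R^t$ through common uniform variables, so that their coordinates have laws $G^-,F,F_n,G^+$. Both $X$ and $X^*$ then lie between $X^-$ and $X^+$. If an increasing set contains exactly one of $X$ and $X^*$, it contains $X^+$ and not $X^-$. This has probability at most $\mathrm{TV}((G^+)^{\otimes t},(G^-)^{\otimes t})\le2\sqrt t\,r_n$. A union bound over the $k$ sets completes the proof. $\square$

### Proof of Theorem 2(i) and (ii)

Work on the event in Theorem 1. If $n>11N_T\log(Kn)$, then $H(F,G^\pm)^{-2}>N_T$. By (4), both $L_T(G^\pm)$ are within a factor $e^\varepsilon$ of $L_T(F)$. By (2), $L_T(F_n)$ lies between them. This proves (i).

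If $N_T>16n$, some $G$ in (4) satisfies $\sqrt n\,H(F,G)<1/4$. No value is within a factor $e^{\varepsilon/2}$ of both $L_T(F)$ and $L_T(G)$. The two-point bound gives (ii). $\square$

### Proof of Theorem 3(i)

Under i.i.d. scores, a restarting chart satisfies
$$\mathbb P(T>s+t)\le\mathbb P(T>s)\,\mathbb P(T>t),\qquad s,t\ge0.\tag{7}$$
Indeed, $T>s+t$ requires both that $T>s$ and that a fresh chart started after time $s$ survives $t$ steps, and these events are independent. This is the familiar "new better than used" property (see Marshall and Shaked 1983). It implies $\mathbb ET\le t/\mathbb P(T\le t)$. We combine (7) with the sequential information inequality of Wolfowitz (1947).

**Lemma 2.** *For every restarting chart and all laws $F$ and $G$,*
$$|L_T(F)^{-1/2}-L_T(G)^{-1/2}|\le H(F,G).$$

*Proof.* The chart $\min(T,m)$ is also restarting. By monotone convergence, we may assume $T\le m$. Summing (7) over $s,t\ge0$ gives $\mathbb E[T(T+1)/2]\le(\mathbb ET)^2$. Hence, under every score law,
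$$\operatorname{Var}T\le\mathbb ET\,(\mathbb ET-1).$$

Let $f\ne g$ be densities of $F$ and $G$ with respect to $F+G$. Define $\phi\in(0,\pi/2]$ by $\cos\phi=\int\sqrt{fg}$, and consider the great circle
$$\sqrt{f_s}=\frac{\sin(\phi-s)\sqrt f+\sin(s)\sqrt g}{\sin\phi},\qquad0\le s\le\phi.$$
For $0<s<\phi$, the function $\ell_s=\partial_s\log f_s$ is bounded, with mean zero and variance $4$ under $f_s$. The function $L(s)=L_T(f_s)$ is smooth, and
$$L'(s)=\mathbb E\Big[T\sum_{t\le m}\ell_s(X_t)\Big]=\mathbb E\Big[T\sum_{t\le T}\ell_s(X_t)\Big].$$
The second equality holds because $T\mathbf 1\{T<t\}$ is determined before time $t$. By Wald's identities, the stopped sum has mean zero and variance $4L(s)$. The Cauchy–Schwarz inequality gives $|L'|\le2L\sqrt{L-1}$.

If $L(s)=1$ at an interior point, then $T=1$ almost surely under both $F$ and $G$, and there is nothing to prove. Otherwise $\arcsin(L^{-1/2})$ has derivative at most one in absolute value, so it changes by at most $\phi$. Thus $L^{-1/2}$ changes by at most $2\sin(\phi/2)=H(F,G)$. $\square$

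On the event in Theorem 1, for each $T\in\mathcal M$ the value $L_T(F_n)^{-1/2}$ lies between $L_T(G^-)^{-1/2}$ and $L_T(G^+)^{-1/2}$. By Lemma 2, both are within $r_n$ of $L_T(F)^{-1/2}$. $\square$

For $\varepsilon\le1$ we have $1-e^{-\varepsilon/2}\ge\varepsilon/3$. Lemma 2 therefore also shows that every restarting chart satisfies
$$N_T(F;\varepsilon,K)\le9L_T(F)/\varepsilon^2.\tag{8}$$

### Proofs of Theorem 2(iii) and Theorem 3(ii)

Both proofs use one family of laws, which varies on about $\log n$ probability scales.

*The family.* Let $k=\lfloor\log_4n\rfloor$, $a=1/16$ and $\tau_j=a2^j/\sqrt n$, so that $\tau_j\le a$ for $j\le k$. For $\omega\in\{\pm1\}^k$, define
$$F_\omega\{2j\}=\tfrac12\,4^{-j}(1+\omega_j\tau_j),\qquad F_\omega\{2j-1\}=\tfrac12\,4^{-j}(1-\omega_j\tau_j),\qquad1\le j\le k,$$
and put the remaining mass at $0$. Dividing all scores by $2k$ would move these laws to $[0,1]$.

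Let $S(\omega,\omega')=\{j:\omega_j=1,\ \omega'_j=-1\}$. For independent uniform $\omega$ and $\omega'$, Hoeffding's inequality gives $\mathbb P(|S|<k/8)\le e^{-k/32}$. By a union bound, there is a set $\Omega$ of $M=\lfloor e^{k/64}\rfloor$ vectors such that $|S(\omega,\omega')|\ge k/8$ for all ordered pairs of distinct elements.

*A coloring that cannot be learned.* Let $F_0$ be the law defined by $\omega=0$, and let $R_\omega=dF_\omega^{\otimes n}/dF_0^{\otimes n}$. Then
$$\mathbb E_0R_\omega^2=\Big(1+\sum_j4^{-j}\tau_j^2\Big)^n\le e^{k/256}.$$
Averaging over independent random signs shows that some coloring $\sigma:\Omega\to\{\pm1\}$ satisfies
$$\mathbb E_0\Big(\frac1M\sum_\omega\sigma_\omega R_\omega\Big)^2\le\frac{e^{k/256}}{M}.$$
Any guess $\psi\in\{\pm1\}$ of the color has average success probability
$$\frac12+\frac12\,\mathbb E_0\Big[\psi\cdot\frac1M\sum_\omega\sigma_\omega R_\omega\Big],$$
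which is at most $2/3$ for large $n$. So every guess is wrong with probability at least $1/3$ under some $F_\omega$. Call the two colors red and blue.

*Monotone functions that separate the laws.* For distinct $\omega,\omega'\in\Omega$, define the nondecreasing function
$$\varphi(x)=\varphi_{\omega,\omega'}(x)=\sum_{j\in S(\omega,\omega')}2^j\,\mathbf 1\{x\ge2j\}.$$
Every law in the family gives mass at most $4^{-j}$ to $[2j,\infty)$. Hence, under each of these laws,
$$0\le\varphi\le2\sqrt n,\qquad\mathbb E\varphi^2\le\sum_{i,j\le k}2^{-|i-j|}\le3k.$$
Moreover,
$$\mathbb E_\omega\varphi-\mathbb E_{\omega'}\varphi=\frac{a|S(\omega,\omega')|}{\sqrt n}\ge\Delta:=\frac{ak}{8\sqrt n}.$$

*Proof of Theorem 3(ii).* Let $w=\lceil768k/\Delta^2\rceil$, which is of order $n/\log n$. Consider the CUSUM chart with increments $\varphi(X_t)-\mathbb E_{\omega'}\varphi$ and limit $w\Delta/2$, forced to signal at time $8w$. This chart $T$ belongs to $\mathcal M$.

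Under $F_\omega$, Chebyshev's inequality gives $\mathbb P(T>w)\le12k/(w\Delta^2)\le1/2$. So $L_T(F_\omega)\le2w$.

Under $F_{\omega'}$, a signal before time $8w$ requires a partial sum of the increments to exceed $w\Delta/4$ in absolute value. By Kolmogorov's inequality, this has probability at most $384k/(w\Delta^2)\le1/2$. So $L_T(F_{\omega'})\ge4w$.

Any two laws in the family thus differ by more than $1/(5\sqrt w)$ in $L_T^{-1/2}$ for some $T\in\mathcal M$. Estimates with uniform error below $1/(10\sqrt w)$ identify $\omega$, and hence its color. Under some $F_\omega$, this fails with probability at least $1/3$. $\square$

*Proof of Theorem 2(iii).* Let $\mathcal P=\{F_\omega:\omega\in\Omega\}$, and put $\rho=\Delta/(24\sqrt k)\le\sqrt{k/n}$. Suppose $F\in\mathcal P$ and $H(F,G)\le\rho$, and let $f$ and $g$ be densities of these laws. For each of the functions $\varphi$,
$$\|\varphi\sqrt g\|_2\le\|\varphi\sqrt f\|_2+2\sqrt n\,\rho\le(\sqrt3+2)\sqrt k.$$
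Consequently,
$$|\mathbb E_G\varphi-\mathbb E_F\varphi|\le\rho\,\big(\|\varphi\sqrt g\|_2+\|\varphi\sqrt f\|_2\big)\le6\sqrt k\,\rho=\Delta/4.\tag{9}$$

Now let $w$ be a window length, to be chosen large. Let $\mathcal E\subset\mathbb R^w$ be the following event: there is a red $\omega$ such that, for every blue $\omega'$, the window average of $\varphi=\varphi_{\omega,\omega'}$ exceeds $(\mathbb E_\omega\varphi+\mathbb E_{\omega'}\varphi)/2$. This event is increasing.

By (9) and Hoeffding's inequality, there is $c_n>0$, independent of $w$, with two properties. If $G$ is within $\rho$ of a red law, then $G^{\otimes w}(\mathcal E)\ge1-Me^{-c_nw}$. If $G$ is within $\rho$ of a blue law, then $G^{\otimes w}(\mathcal E)\le Me^{-c_nw}$.

Fix an integer $b>B^2$. Let $T$ signal at the first $t\ge w$ at which the last $w$ scores lie in $\mathcal E$, or at time $bw$ if that comes first. Then $T\in\mathcal M$. As $w\to\infty$, the ratio $L_T(G)/w$ tends to $1$ uniformly within distance $\rho$ of the red laws. It tends to $b$ uniformly within distance $\rho$ of the blue laws.

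For large $w$, it follows that $N_T(F;\varepsilon,\infty)\le\rho^{-2}\le Cn/\log n$ for all $F\in\mathcal P$. An estimate within a factor $B$ of the ARL also identifies the color. Under some $F\in\mathcal P$, this fails with probability at least $1/3$. $\square$

### Proof of Theorem 4

Constants may depend on $F,\lambda,\mathcal C,\eta,\varepsilon$ and $K$. All bounds and limits are uniform in $\mu\in\mathcal C$. Write
$$Y=X-\mu,\qquad R_s=e^{sY-\Lambda(s)},\qquad\Phi(\theta)=\sum_{j\ge0}\Lambda(\theta\beta^j).$$
As a function of $X$, the tilting density $R_s$ does not depend on $\mu$. We have $\Psi=\theta\Phi'-\Phi$ and $V=\theta^2\Phi''$.

We parametrize the limit as $h(\theta)=\lambda\Phi'(\theta)$. This function is continuous and increases to $\operatorname{ess\,sup}Y>0$. We need four elementary facts.

**(F1)** For $\theta'\ge\theta$, we have $0\le I(\theta')-I(\theta)\le\Psi(\theta')-\Psi(\theta)$. This holds because every term of $\Psi$ is increasing.

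**(F2)** For every $m$, we have $\sum_{j<m}\Lambda(\theta\beta^j)\le\Phi(\theta)+C$. Indeed, $\Lambda(s)\ge0$ for all $s$ above some constant, and $\Lambda(s)\ge s\,\mathbb EY$ for all $s$. The negative parts of the omitted terms therefore have a bounded sum.

**(F3)** For $\theta\ge1$, we have $\log\theta\le C\Psi(\theta)$ and $\Phi'(\theta)\le\Psi(\theta)+\Phi(1)$. The first bound counts the indices $j$ with $\theta\beta^j\ge1$. The second follows from convexity of $\Phi$.

**(F4)** For $s>0$ and $|u|\le1/2$,
$$\log\mathbb E_FR_s^{1+u}=\Lambda((1+u)s)-(1+u)\Lambda(s)\le uI(s)+Cu^2(1+I(s)).$$
To see this, note that (5) gives $sI'(s)=s^2\Lambda''(s)\le\kappa(1+I(s))$. Hence $1+I(2s)\le2^\kappa(1+I(s))$, and Taylor's theorem gives the bound.

**Lemma 3.** *There are constants $\theta_0,c,C>0$ such that the following holds for $\theta\ge\theta_0$, with $T=T_{\mu,h(\theta)}$, $I=I(\theta)$ and $\Psi=\Psi(\theta)$.*

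*(a) $\Psi-C\le\log L_T(F)\le\Psi+C\sqrt I+C\log\Psi$.*

*(b) Suppose $e^{-(1-\eta)I}\le1/2$, and let $G$ be $F$ conditioned on $\{R_\theta\le e^{(1-\eta)I}\}$. Then $G\le2F$, $\mathrm{TV}(F,G)\le e^{-(1-\eta)I}$ and $\log L_T(G)\ge\Psi+cI-C$.*

*(c) $N_T(F;\varepsilon,K)\le e^{(1+\eta)I}\Psi^C$.*

*Proof.* Take $\theta_0\ge1$ so large that $h(\theta_0)>0$ and $\Psi(\theta_0)\ge2$. Then $I\ge I(1)>0$, so $1+I\le CI$.

Put $z=\Phi'(\theta)$, $s_j=\theta\beta^j$ and $Z_m=\sum_{j<m}\beta^jY_j$, where $Y_0,Y_1,\dots$ are independent copies of $Y$. By (F2),
$$Z_m>z\quad\Longrightarrow\quad\prod_{j<m}R_{s_j}(Y_j)\ge e^{\Psi-C}.\tag{10}$$
Unrolling (1) gives $E_t=\lambda\max_{0\le m\le t}\sum_{j<m}\beta^j(X_{t-j}-\mu)$. Under any score law, let $\pi=\mathbb P(Z_m>z\text{ for some }m\ge1)$. Then $\mathbb P(T\le t)\le t\pi$, and so
$$\mathbb ET\ge\sum_{t\ge0}(1-t\pi)_+\ge\frac1{2\pi}.\tag{11}$$

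*Part (a).* Under $F$, the product in (10) is a martingale with mean one. The maximal inequality gives $\pi\le e^{C-\Psi}$, and (11) gives the lower bound.

For the upper bound, let $b=C_1\sqrt I$ with $C_1$ large. Choose $\theta'>\theta$ with $\theta'(\Phi'(\theta')-z)=b$. Then
$$\Psi(\theta')-\Psi=\int_\theta^{\theta'}s\,\Phi''(s)\,ds\le b.$$
By (5) and (F1), $V(\theta')\le\kappa(1+I+b)\le b^2/8$. Let $m$ be the least integer with $\theta'\beta^m\le1$. By (F3), $m\le C\Psi$.

Tilt $Y_j$ by the density $R_{\theta'\beta^j}$ for each $j<m$. Under the tilted law, $\theta'(Z_m-z)$ has variance at most $b^2/8$. Its mean differs from $b$ by at most $\lambda^{-1}\sup_{[0,1]}|\Lambda'|$, so the mean exceeds $b/2$ when $C_1$ is large.

With tilted probability at least $1/2$, this variable is within $b/2$ of its mean. On that event $Z_m>z$, and the log-likelihood ratio of the tilted law to the original law is at most $\Psi(\theta')+b/2$. Therefore
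$$\mathbb P_F(T\le m)\ge\mathbb P_F(Z_m>z)\ge\tfrac12e^{-\Psi-3b/2}.$$
By (7), $L_T(F)\le2me^{\Psi+3b/2}$, as required.

*Part (b).* By Markov's inequality, the removed set has mass at most $e^{-(1-\eta)I}$. This gives the first two claims. The removed set is an upper half-line, so $G\preceq F$ and $\mathbb E_GR_s\le1$ for all $s>0$. Applying (F4) with $-u$, for a small fixed $u>0$, we obtain
$$\mathbb E_GR_\theta\le2e^{u(1-\eta)I}\,\mathbb E_FR_\theta^{1-u}\le2e^{-u\eta I+Cu^2I}\le2e^{-cI}.$$
Under $G$, the product in (10) is thus a supermartingale for $m\ge1$, with initial mean at most $2e^{-cI}$. Hence $\pi\le2e^{C-\Psi-cI}$, and (11) applies.

*Part (c).* Suppose that $g=dG/dF\le K$ and
$$H^2:=H(F,G)^2\le e^{-(1+\eta)I}\Psi^{-C_2},$$
where $C_2$ is chosen below. It suffices to show that $L_T(G)/L_T(F)\to1$ as $\theta\to\infty$, uniformly over such $G$.

Write $h=h(\theta)$. Let $\tau=\inf\{t\ge1:E_t=0\text{ or }E_t>h\}$ be the length of one cycle, and let $\alpha_P=\mathbb P_P(E_\tau>h)$ for $P\in\{F,G\}$. Wald's identity gives $L_T(P)=\mathbb E_P\tau/\alpha_P$. By (a) and $I\le\Psi$, for large $\theta$,
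$$\alpha_F\ge\frac1{L_T(F)}\ge e^{-\Psi-C\sqrt I}\,\Psi^{-C}\ge e^{-2\Psi}.\tag{12}$$

*Cycles are short.* There are constants $y,p>0$ such that $P(Y\le-y)\ge p$ for both laws when $\theta$ is large. By (F3), there is a positive integer $d\le C\log\Psi$ with $\beta^dz\le y$. From any state in $[0,h]$, a run of $d$ observations with $Y\le-y$ brings the chart to zero. Hence $\mathbb P_P(\tau>id)\le(1-p^d)^i$. For $m=\lceil\Psi^{C_3}\rceil$ with $C_3$ large, it follows that
$$\sum_{t\ge m}\mathbb P_P(\tau>t)\le e^{-\Psi^2}.\tag{13}$$
The variable $\min(\tau,m)$ depends on only $m$ scores. Thus $|\mathbb E_G\tau-\mathbb E_F\tau|\le m^2H+2e^{-\Psi^2}$, which tends to zero if $C_2>4C_3$. Since $\tau\ge1$, it remains to show that $\alpha_G/\alpha_F\to1$.

*Scores at which the laws differ rarely contribute to an alarm.* Let $\mathcal B=\{|\sqrt g-1|>m^{-2}\}$. Then $F(\mathcal B)\le m^4H^2$. By (F4), we can fix $u>0$ so small that $\log\mathbb E_FR_s^{1+u}\le u(1+\eta/2)I$ for all $0<s\le\theta$. Hölder's inequality gives
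$$\gamma:=\sup_{0<s\le\theta}\mathbb E_F[R_s\mathbf 1_{\mathcal B}]\le\big(e^{(1+\eta/2)I}F(\mathcal B)\big)^{\frac u{1+u}}\le\big(e^{-\eta I/2}\,m^4\,\Psi^{-C_2}\big)^{\frac u{1+u}}.\tag{14}$$
For large $C_2$ we have $\gamma\le1/m$. Under either law, it follows that
$$\mathbb E_P[R_s\mathbf 1_{\mathcal B}]\le K\gamma,\qquad\mathbb E_PR_s\le(1+m^{-2})^2+K\gamma\le1+\frac{3+K}m.$$

On $\{\tau=t,\ E_t>h\}$ the chart has not been reset, so (10) applies to the first $t$ observations in reverse order. Apply Markov's inequality to the product in (10), with one factor restricted to $\mathcal B$. Summing over $t\le m$ and over the position of that factor gives
$$\mathbb P_P\big(\tau\le m,\ E_\tau>h,\ X_i\in\mathcal B\text{ for some }i\le\tau\big)\le Cm^2\gamma\,e^{-\Psi}.$$
By (12) and (14), the right side is $o(\alpha_F)$ once $C_2$ is large enough. Here we use that $e^{C\sqrt I-cI}$ is bounded for any fixed $C,c>0$.

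By (12) and (13), cycles longer than $m$ also contribute $o(\alpha_F)$ under either law. Every remaining cycle has at most $m$ scores, all outside $\mathcal B$. On such a cycle, the likelihood ratio of $G$ to $F$ lies between $(1-m^{-2})^{2m}$ and $(1+m^{-2})^{2m}$. Hence $\alpha_G/\alpha_F\to1$. $\square$

*Proof of part (i).* By Lemma 3(a), there is a constant $C_4$ such that the limit $h(\theta^*)$ defined by $\Psi(\theta^*)=\log A+C_4$ has true ARL greater than $2e^\varepsilon A$. By (F1), $I(\theta^*)\le I_A+C_4$.

Every chart $T_{\mu,h}$ with $h\le h(\theta^*)$ then satisfies
$$N_T\le Ce^{(1+\eta)I_A}(\log A)^C.$$
For $h\ge h(\theta_0)$, this is Lemma 3(c). For smaller $h$, the ARL is bounded by a constant, and (8) applies.

Recall that $I_A\le\log A$ and that $n/\log(Kn)$ is increasing. If the constant in the assumption on $n$ is large enough, then $n>11N_T\log(Kn)$ for all these charts. Theorem 2(i) gives the required agreement for all of them at once.

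In particular, both ARLs exceed $2A$ at $h(\theta^*)$. Both are nondecreasing in $h$, so no larger limit has either ARL at most $2A$. $\square$

*Proof of part (ii).* Since $n\ge1$, the assumption forces $I_A\ge C\log\log A$, where we may take $C$ as large as we wish. Apply Lemma 3(b) with $\eta/2$ in place of $\eta$, and denote its constant $c$ by $c_0$. Fix $c>0$ so small that
$$c_0(1-2c)\ge4c\qquad\text{and}\qquad(1-\eta/2)(1-2c)\ge1-\eta.$$
Choose $\theta$ with $\Psi(\theta)=\log A-2cI_A$. By (F1), $(1-2c)I_A\le I(\theta)\le I_A$.

Let $G$ be the law in Lemma 3(b), which does not depend on $\mu$. For large $A$ and every $\mu\in\mathcal C$, parts (a) and (b) show that $T=T_{\mu,h(\theta)}$ satisfies
$$L_T(F)<Ae^{-cI_A}\qquad\text{and}\qquad L_T(G)>Ae^{cI_A}.$$
Thus every limit $h\le h(\theta)$ fails under $F$, and every limit $h\ge h(\theta)$ fails under $G$. Finally,
$$\mathrm{TV}(F^{\otimes n},G^{\otimes n})\le ne^{-(1-\eta/2)I(\theta)}\le ne^{-(1-\eta)I_A}\le\frac13.$$
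The two-point bound completes the proof. $\square$

### Proof of the Claim in Remark 1

Let $p_t=\mathbb P_F(T>t)$ and $\widehat p_t=\mathbb P_{F_n}(T>t)$. After averaging over the transformations, $\widehat p_t$ is a V-statistic of degree $t$ in the $n$ images. Its kernel takes values in $[0,1]$ and has mean $p_t$. For $t\le n$, it differs from the corresponding U-statistic by at most $t^2/n$. That U-statistic has variance at most $tp_t/n$ (Hoeffding 1948).

Choose $t_0$ with $p_{t_0}\le1/4$. Then $\widehat p_{t_0}\le1/2$ with probability tending to one. On this event, (7) shows that both sequences decay geometrically, so the terms with $t>C\log n$ contribute $O(1/n)$ to either ARL. For the other terms,
$$\mathbb E\sum_{t\le C\log n}|\widehat p_t-p_t|\le n^{-1/2}\sum_t\sqrt{tp_t}+O\Big(\frac{\log^3n}{n}\Big)=O(n^{-1/2}).\qquad\square$$

### References Cited in the Proofs

Daniels, H. E. 1945. The statistical theory of the strength of bundles of threads, I. *Proceedings of the Royal Society A* 183 405–435.

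Hoeffding, W. 1948. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19 293–325.

Ledoux, M. 2001. *The Concentration of Measure Phenomenon*. American Mathematical Society.

Marshall, A. W., M. Shaked. 1983. New better than used processes. *Advances in Applied Probability* 15 601–615.

Robertson, T., F. T. Wright, R. L. Dykstra. 1988. *Order Restricted Statistical Inference*. Wiley.

Wolfowitz, J. 1947. The efficiency of sequential estimates and Wald's equation for sequential processes. *Annals of Mathematical Statistics* 18 215–230.
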